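\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}

\title{Thompson sampling for decision problems with expert overrides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision support systems that learn from a stream of data are usually supervised by an expert, who may reject a recommendation on grounds that change as the data accumulate. Hu et al.\ (2019) asked how Thompson sampling should be extended to this setting, and what optimality should then mean. We answer both questions for Markov decision processes with a general state space, $K$ actions and discount factor $\gamma>1/K$, without modelling the expert. We construct a variant of Thompson sampling that, over every long window of time, does nearly as well as every strategy whose recommendations were seldom rejected in that window. Against strategies rejected with frequency at most $\epsilon$, its loss per decision is $O(\epsilon^b)$, where $b=\log(1/\gamma)/\log(K/\gamma)$. No positivity, identifiability or recurrence condition is needed, and no procedure has a better exponent. We also determine what overrides cost ordinary Thompson sampling, which draws a new parameter at every step. Up to logarithmic factors, its worst-case Bayes loss per decision is $\gamma^{\{2\kappa\log(1/\epsilon)\}^{1/2}}$ for an explicit constant $\kappa$ depending on $K$. This tends to zero more slowly than any power of $\epsilon$.
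\end{abstract}

\section{Introduction}

Adaptive decision support is rarely left to run by itself. A physician reviews a proposed dose, a health officer approves an allocation of vaccine, and a wildlife agency signs off on a harvest regulation. Thompson sampling (Thompson, 1933) is attractive in such applications because it needs little beyond a working model and a planner, and Hu et al.\ (2019) developed a version for a single data stream with a large state space. However, it learns by sometimes recommending actions that are probably not the best, and these are the recommendations that a supervisor is most likely to reject. Hu et al.\ closed by posing this as an open problem. They asked for an extension of Thompson sampling to constraints that evolve with the data, and anticipated that it might need a new notion of optimality.

We propose to compare the system with all strategies in a given class at once, allowing it a fixed credit against a strategy each time one of that strategy's recommendations is overridden. The number of such overrides is observable, and the comparison requires no model of the expert. We construct a variant of Thompson sampling that meets this standard on all windows of time simultaneously, against every expert who cannot foresee the future. In particular, it tracks the best strategy that the expert currently tolerates. Lower bounds show that its guarantees are optimal up to logarithmic factors. We then find the worst-case price of overrides for ordinary Thompson sampling, again up to logarithmic factors, and show that it is far higher.

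The problem is related to sleeping experts and bandits (Blum \& Mansour, 2007; Kleinberg et al., 2010). There the available actions may vary arbitrarily, but decisions do not move a state. For Markov decision processes, existing work treats random action sets (Boutilier et al., 2018) or state-dependent masks (Reboul et al., 2026). An expert who reacts to the data is harder to handle, because he can allow the costly first steps of a plan and then forbid the last. Overrides could be treated as corruptions (Lykouris et al., 2021; Wei et al., 2022), but the resulting bounds grow with the total corruption, including overrides that are irrelevant to the comparator. The expert could instead be absorbed into the dynamics, but competing with the best fixed strategy under adversarial dynamics is exponentially hard even with few states (Tian et al., 2021). We know of no earlier regret bound for Markov decision processes that allows arbitrary adaptive overrides and depends only on those that contradict the comparator.

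Thompson sampling that keeps each draw for some time is well understood when there is no expert (Osband et al., 2013; Leike et al., 2016; Xu et al., 2024; Goo \& Hong, 2026). Redrawing at every step, as in Ortega \& Braun (2010) and Hu et al.\ (2019), is known to explore slowly in examples (Guez et al., 2014; Russo et al., 2018). The published rates for it that we know of assume that the data identify the parameter (Kim, 2017; Banjevi\'c \& Kim, 2019; Hu et al., 2019; Adelman et al., 2024).

Our algorithm and its analysis borrow several devices. Tilting the posterior towards high values, and the decoupling argument that goes with it, are due to Zhang (2022) and Agarwal \& Zhang (2022). We also use the geometric resampling times of Xu et al.\ (2024), the square-root likelihood of Walker \& Hjort (2001), the multiplicative penalties and mixing step of Littlestone \& Warmuth (1994) and Herbster \& Warmuth (1998), and the coverability coefficient of Xie et al.\ (2023). Our analysis of ordinary Thompson sampling accounts for learning through mutual information, following Russo \& Van Roy (2016).

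Section 2 sets out the problem and the algorithm. Section 3 states the regret bounds. Section 4 describes the examples behind the lower bounds, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

\section{Thompson sampling with expert overrides}

States lie in a standard Borel space $\mathcal S$, and actions in $\mathcal A=\{0,\ldots,K-1\}$ with $K\ge2$. At each time $t=1,2,\ldots$: (i) the system observes $S^t$ and proposes an action $\widetilde A^t$; (ii) the expert chooses the action $A^t$ that is carried out, which is an override if $A^t\ne\widetilde A^t$; and (iii) the system observes $A^t$, the next state $S^{t+1}$ and the utility $U^t=U(S^{t+1},A^t,S^t)$, where $U$ is a known function.

Let $f_\theta(s'\mid s,a)$ be a known, jointly measurable family of densities with respect to a $\sigma$-finite measure, indexed by a standard Borel space $\Theta$. We assume: (A0) given everything that has occurred up to the choice of $A^t$, including anything known only to the expert, $S^{t+1}$ has density $f_{\theta^*}(\cdot\mid S^t,A^t)$ for some $\theta^*\in\Theta$; (A1) $0\le U\le1$; and (A2) each random draw made by the system uses randomness independent of all that preceded it. Thus the expert cannot foresee transitions or draws, but is otherwise unrestricted. He may know $\theta^*$, inspect the system's past draws, change his standards at any time, and replace a proposal by the worst available action.

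Fix a discount factor $\gamma\in(1/K,1)$, a range that includes every $\gamma\in(1/2,1)$, and put $B=1/(1-\gamma)$. A strategy is a measurable map $\pi:\mathcal S\to\mathcal A$. Let $V_\theta(s;\pi)\in[0,B]$ be the expected discounted utility of following $\pi$ from $s$ under $f_\theta$, with no overrides, and write $V=V_{\theta^*}$. A single stream need never return to its initial state, so we evaluate strategies from the states actually visited (Liu \& Su, 2020; He et al., 2021). For a window $J$ of consecutive times, the regret against $\pi$ is
\[
R_J(\pi)=\sum_{t\in J}\{(1-\gamma)V(S^t;\pi)-U^t\}.
\]
Up to a boundary term of size at most $B^2$, $BR_J(\pi)$ is the sum over $t\in J$ of the difference between $V(S^t;\pi)$ and the discounted utility actually collected from time $t$ on. The number of times that a recommendation of $\pi$ was rejected is
\[
O_J(\pi)=\sum_{t\in J}o^t(\pi),\qquad o^t(\pi)=1\{\pi(S^t)=\widetilde A^t\ne A^t\}.
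\]
We write $R_T$ and $O_T$ when $J=\{1,\ldots,T\}$. If the expert overrides only proposals outside some admissible set $\mathcal C^t$, then $O_J(\pi)$ is at most the number of $t\in J$ with $\pi(S^t)\notin\mathcal C^t$. The sets $\mathcal C^t$ need never be revealed.

Let $\Pi$ be a countable class of strategies, for example a parametric class stored to finite precision. Given a price $L$, our goal is to make $\{R_J(\pi)-LO_J(\pi)\}/|J|$ small for all $\pi\in\Pi$ and all long windows $J$. With no expert, this is the usual goal of matching the best strategy in $\Pi$.

The algorithm takes a horizon $T\ge2$, a price $L\ge8B^2$, a prior $\mu$ on $\Theta$ and a positive probability mass function $\rho$ on $\Pi$. It maintains a distribution over pairs $(\theta,\pi)$, starting from $w_1=\mu\times\rho$. Time is divided into blocks. The first starts at $t_1=1$, and at each later time a fresh coin starts a new block with probability $1-\gamma$. In block $k$, which starts at time $t_k$, the steps are as follows.
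\begin{enumerate}
\item[(i)] Draw $(\theta_k,\pi_k)$ from $\widetilde w_k(d\theta,d\pi)\propto\exp\{V_\theta(S^{t_k};\pi)/L\}\,w_k(d\theta,d\pi)$.
\item[(ii)] Propose $\widetilde A^t=\pi_k(S^t)$ until the block ends.
\item[(iii)] Form the probability measure
\[
w_k^+(d\theta,d\pi)\propto\widetilde w_k(d\theta,d\pi)\prod_{t=t_k}^{t_{k+1}-1}f_\theta(S^{t+1}\mid S^t,A^t)^{1/2}\exp\{-o^t(\pi)\},
\]
taking $w_k^+=w_1$ if the right-hand side cannot be normalized.
\item[(iv)] Set $w_{k+1}=(1-1/T)w_k^++w_1/T$.
\end{enumerate}
We call this supervised Thompson sampling. An override lowers the weight of every strategy that would have made the same proposal, and step (iv) lets a strategy recover if the expert relents. A draw is kept for $B$ steps on average, however large $T$ is.

\section{Regret bounds}

Throughout, $\|\cdot\|$ is total variation distance, and $C$ denotes positive constants that depend only on $\gamma$ and $K$. Let $P_j^{s,\pi}$ be the law of the state and action reached after following $\pi$ from $s$ for $j$ steps under $f_{\theta^*}$. Let $N_0,N_1,\ldots$ be numbers such that, for each $s$ and $j$, some probability measure $\nu$ satisfies $P_j^{s,\pi}\le N_j\nu$ for all $\pi\in\Pi$. One can always take $N_j=K^{j+1}$, with $\nu$ the law under uniformly random actions. One can also take $N_j=|\Pi|$, or $N_j=K|\mathcal S|$, or $N_j=Kc_0$ if all the true transition densities are at most $c_0$ times a fixed density. The algorithm does not use these numbers. For $M>0$ and $\alpha\in(0,1)$, define
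\begin{gather*}
D(M)=\sum_{j\ge0}\gamma^j\min(1,N_j/M),\\
\Theta_T=\Bigl\{\theta:\sup_{s,a}\|f_\theta(\cdot\mid s,a)-f_{\theta^*}(\cdot\mid s,a)\|\le\alpha/T\Bigr\},\\
d(\pi)=2\log\{1/\rho(\pi)\}+\log\{1/\mu(\Theta_T)\}+4\log(T/\alpha)+3.
\end{gather*}
Suppose, for example, that $\theta\in\mathbb R^q$, that the model is uniformly Lipschitz in $\theta$ for total variation, that $\mu$ has a density bounded below near $\theta^*$, and that $\rho$ is uniform on a finite class. Then $d(\pi)=O\{\log|\Pi|+q\log(T/\alpha)\}$.

\begin{theorem}\label{thm:main}
Assume (A0)--(A2). For every $\theta^*$ and every expert, with probability at least $1-4\alpha$, supervised Thompson sampling satisfies
\[
R_J(\pi)\le L\{O_J(\pi)+d(\pi)\}+3|J|\,D\{L/(8B^2)\}
\]
simultaneously for all $\pi\in\Pi$ and all windows $J\subseteq\{1,\ldots,T\}$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Assume (A0)--(A2), and let $b=\log(1/\gamma)/\log(K/\gamma)$ and $\epsilon\in(0,1]$.
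\begin{enumerate}
\item[(i)] Take $L=8B^2\epsilon^{b-1}$. With probability at least $1-4\alpha$, every $\pi$ and $J$ with $O_J(\pi)+d(\pi)\le\epsilon|J|$ satisfy $R_J(\pi)\le C\epsilon^b|J|$.
\item[(ii)] If $N_j\le N$ for all $j$ and $L=8B^2(N/\epsilon)^{1/2}$, the same holds with the bound $11B^2(N\epsilon)^{1/2}|J|$.
\item[(iii)] Let $T\to\infty$ and $L\to\infty$, with $\alpha=1/T$. If some $\pi$ has $O_T(\pi)+d(\pi)=o_P(T)$, then the proportion of proposals that are overridden tends to zero in probability.
\end{enumerate}
\end{corollary}

Because the bound is simultaneous, the window and the strategy may be chosen after the data have been seen. This matters when the constraints depend on the data, since the best admissible strategy is then random. Suppose that the expert's constraints are constant on each of $m$ stretches of time, and that $d(\pi)\le d$ for all $\pi$, with $md\le T$. Add the bounds of Theorem \ref{thm:main} over the stretches, with $L$ as in (i) for $\epsilon=md/T$. The average regret against the best admissible strategies of the successive stretches is then at most $C(md/T)^b$. With no expert the rate is $(d/T)^b$, or $(Nd/T)^{1/2}$ in case (ii), whether or not $\theta^*$ is identified.

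The next result shows that the worst-case guarantees cannot be improved beyond logarithmic factors. A procedure is any rule for making proposals from past observations.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] For each $h\ge1$ there is a finite problem with known dynamics, $|\Pi|=K^h+1$ and an expert who enforces a fixed public constraint, such that every procedure satisfies
\[
\max_{\pi\in\Pi}\E\{R_T(\pi)-LO_T(\pi)\}\ge\frac{T\gamma^{h+2}}{6(h+2)}\min(1,K^h/L)
\]
for all $L>0$ and all multiples $T$ of $h+2$.
\item[(ii)] For each $\epsilon\in(0,1/2]$, one of these problems has the following property. For every procedure and every such $T$, some $\pi\in\Pi$ has $\E O_T(\pi)\le\epsilon T$ and $\E R_T(\pi)\ge T\epsilon^b/\{C\log(1/\epsilon)\}$.
\item[(iii)] For each large $T$ there is a finite problem with no expert and $|\Theta|,|\Pi|\le T$ in which every procedure has $\E R_T(\pi)\ge T^{1-b}/(C\log T)$ for some $\theta^*\in\Theta$ and $\pi\in\Pi$.
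\end{enumerate}
\end{theorem}

In the problem of part (i), $D\{L/(8B^2)\}\le C(\gamma K)^h/L$. The last term of Theorem \ref{thm:main} is therefore sharp to within a factor $Ch$ whenever $K^h\le L$. The proof also shows that no procedure has regret $o(T)$ against all strategies that are rejected $o(T)$ times. Some price or tolerance has to be specified.

We now turn to the algorithm that prompted the question. Let $\pi_\theta$ be the strategy that is optimal under $f_\theta$ from every state, among all strategies, with ties broken towards the smallest action. Write $H^t=(S^1,A^1,\ldots,S^t)$, and let $\mu^t$ be the posterior given $H^t$. Ordinary Thompson sampling draws a fresh $\theta$ from $\mu^t$ at each time and proposes $\pi_\theta(S^t)$. This is the algorithm of Hu et al.\ (2019) with an exact posterior, exact planning and an unrestricted class of strategies.

We study it under favourable conditions. Assume: (A3) $\theta^*$ is drawn from $\mu$ independently of $S^1$, and the expert has no information about $\theta^*$ beyond the observed data. Let $I_T$ be the mutual information between $\theta^*$ and $H^{T+1}$, which is at most $\log|\Theta|$. It is $O(q\log T)$ if $\Theta$ is a bounded subset of $\mathbb R^q$ and the Kullback--Leibler divergence between transition laws is uniformly at most a multiple of the squared distance between parameters (Yang \& Barron, 1999). Define
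\[
\kappa=\int_{\log K}^\infty\frac{du}{u^2(1-e^{-u})},\qquad
\Psi(\epsilon)=\gamma^{\{2\kappa\log(1/\epsilon)\}^{1/2}}.
\]
The product $\kappa\log K$ lies between $1$ and $K/(K-1)$.

\begin{theorem}\label{thm:ordinary}
Assume (A0)--(A3), and let proposals be made by ordinary Thompson sampling.
\begin{enumerate}
\item[(i)] If $\epsilon\le1/2$ and $\E O_T(\pi_{\theta^*})+I_T+1\le\epsilon T$, then
\[
\E R_T(\pi_{\theta^*})\le CT\,\Psi(\epsilon)\log(1/\epsilon).
\]
\item[(ii)] For each sufficiently small $\epsilon$ there is a finite problem with $|\Theta|\le1/\epsilon$ in which, for every $T\ge1/(2\epsilon)$, an expert who overrides at most $\epsilon T$ proposals can force
\[
\E R_T(\pi_{\theta^*})\ge T\,\Psi(\epsilon)/\{C\log(1/\epsilon)\}.
\]
\end{enumerate}
\end{theorem}

The two parts match up to logarithmic factors, because $I_T\le\log(1/\epsilon)$ in part (ii), and multiplying $\epsilon$ by a multiple of $\log(1/\epsilon)$ changes $\Psi(\epsilon)$ by a bounded factor. Part (i) says that ordinary Thompson sampling has vanishing average regret whenever $I_T=o(T)$ and optimal proposals are rejected with vanishing frequency. Part (ii) says that a small budget of overrides can stall it. In the same problem and against the same budget, the average regret of supervised Thompson sampling is at most $C\epsilon^b$ for large $T$.

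\begin{remark}
When $\epsilon=1/(2T)$, the expert in part (ii) never acts. Hence, with no expert, the worst-case average regret of ordinary Thompson sampling over problems with $|\Theta|\le2T$ is $\Psi(1/T)$ up to logarithmic factors. This does not conflict with the polynomial rate of Hu et al.\ (2019), who assume that the sampled parameter is root-$t$ consistent.
\end{remark}

\section{Illustrative examples}

\subsection{An investment that may be forbidden}\label{sec:tree}

The process runs in cycles of $h+2$ steps, starting at a root state. The first $h$ actions of a cycle earn nothing and spell a word $\tau\in\mathcal A^h$, which we call a site; the state records the letters written so far. At the site, action $0$ settles: it earns $\gamma/2$ and is followed by one idle step, which earns nothing. Any other action invests: it earns nothing and leads to a state $\tau^+$. At $\tau^+$, action $0$ earns nothing and any other action harvests. A harvest earns $1$ if $\tau$ is fertile and $0$ otherwise. The parameter is the set of fertile sites. Every cycle ends at the root, of which there are two copies, so that the next state records whether a harvest succeeded.

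Let $\pi_0$ always take action $0$. For each site $\tau$, let $\pi_\tau$ write the next letter of $\tau$ at each proper prefix of $\tau$, take action $1$ at $\tau$ and at $\tau^+$, and take action $0$ elsewhere. These $K^h+1$ strategies form $\Pi$.

Suppose that all sites are fertile but the expert forbids harvesting. Each $\pi_\tau$ promises an advantage of order $\gamma^h$. To be overridden at $\tau^+$, the system must first waste an investment there, and it cannot afford to do this often at all $K^h$ sites. This conflict gives Theorem \ref{thm:lower}(i) and (ii). Part (iii) has no expert and a single fertile site of unknown location.

\subsection{Why ordinary Thompson sampling stalls}

Suppose that one site, chosen uniformly, is fertile. A nonzero $i$th letter is proposed only if the current draw agrees with all of the first $i$ letters, which has probability $K^{-i}$. Before anything has been learned, a given word without zeros is therefore written with probability $K^{-h(h+1)/2}$. Uniformly random actions would write it with probability $K^{-h}$. A prior that avoids the few easily written words thus makes investments so rare that an expert can block all of them with a budget of $\epsilon T$ overrides, at a depth $h$ of order $\{\log(1/\epsilon)\}^{1/2}$. The least favourable prior, constructed in the Supplementary Material, gives $h=\{2\kappa\log(1/\epsilon)\}^{1/2}+O(1)$.

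\section{Discussion}

A decision support system need not model its supervisor. By counting rejections against the strategies responsible for them, and keeping each draw for about one effective horizon, it can compete with whichever strategies the supervisor tolerates. If some strategy is tolerated throughout, it also needs correcting less and less often.

Three limitations remain. First, our results are statistical: we do not claim that the distribution in step (i) can be sampled efficiently. Second, (A0) requires a correct model and excludes an expert who has private knowledge of the next transition. Third, the exponent $b$ is small when $K$ is very large. Theorem \ref{thm:lower} shows that this is unavoidable in general, so useful guarantees for combinatorial allocation problems will require further structure, such as small coefficients $N_j$ or constraints announced in advance.

\section*{Supplementary material}

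We repeatedly use Ville's inequality: a nonnegative supermartingale with initial mean at most $1$ ever exceeds $x$ with probability at most $1/x$. Define
\[
\Delta(s,a;\pi)=V(s;\pi)-\int\{U(s',a,s)+\gamma V(s';\pi)\}f_{\theta^*}(s'\mid s,a)\,ds'.
\]
By (A0) and telescoping,
\begin{equation}\label{eq:tele}
\E R_T(\pi)=\E\sum_{t=1}^T\Delta(S^t,A^t;\pi)+\gamma\E\{V(S^{T+1};\pi)-V(S^1;\pi)\}.
\end{equation}
The last term is at most $B$ in absolute value.

\subsection*{S1. Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:rate}}

Let the process continue beyond $T$. Write $\E_k$ for expectation given everything up to the start of block $k$, before the draw in step (i). For $z=(\theta,\pi)$, put
\[
r^t(\theta)=\frac{f_\theta(S^{t+1}\mid S^t,A^t)}{f_{\theta^*}(S^{t+1}\mid S^t,A^t)},\qquad
y_k(z)=\prod_{t=t_k}^{t_{k+1}-1}r^t(\theta)^{1/2}e^{-o^t(\pi)}.
\]
Let $Z_k=\int y_k\,d\widetilde w_k$ and $\bar V_k=\int V_\theta(S^{t_k};\pi)\,d\widetilde w_k$, and let $G_k$ be the sum of the utilities in block $k$.

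\begin{lemma}\label{lem:block}
For each $M>0$, both $(\bar V_k-\E_kG_k)/B$ and the conditional probability that block $k$ contains an override are at most $D(M)+8BM(1-\E_kZ_k)$.
\end{lemma}

\begin{proof}
Condition on the start of the block and number its steps $j=0,1,\ldots$. The block reaches step $j$ with probability $\gamma^j$.

\emph{Step 1: the loss of the drawn pair.} Let $x_j=(s,a,o)$ record the state, the proposal and the indicator of an override at step $j$. For $z=(\theta,\pi)$, define
\[
g_z(s,a,0)=\|f_\theta(\cdot\mid s,a)-f_{\theta^*}(\cdot\mid s,a)\|,\qquad g_z(s,a,1)=1\{\pi(s)=a\}.
\]
Let $F_j$ be the event that there is no override before step $j$. Let $\ell_j$ be the mean of $g_{z_k}(x_j)1_{F_j}$ given that step $j$ is reached, where $z_k=(\theta_k,\pi_k)$, and put $\ell=\sum_j\gamma^j\ell_j$. Since $g_{z_k}(x_j)=1$ at an override, the probability of an override in the block is at most $\ell$.

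Write $v=V_{\theta_k}(\cdot\,;\pi_k)$, and let $s_j$ and $U_j$ be the state and utility at step $j$. If that step is overridden, then $v(s_j)\le Bg_{z_k}(x_j)$. If it is not, the Bellman equation under $\theta_k$ and the bound $0\le U+\gamma v\le B$ show that $v(s_j)$ is at most $Bg_{z_k}(x_j)$ plus the conditional mean of $U_j+\gamma v(s_{j+1})$. Multiply by $\gamma^j1_{F_j}$, take means given that step $j$ is reached, and sum over $j$. The terms in $v$ telescope and utilities are nonnegative, so $\bar V_k\le\E_kG_k+B\ell$. It remains to bound $\ell$.

\emph{Step 2: passing to an independent pair.} For $z=(\theta,\pi)$ and $t=t_k+j$, define the discrepancy
\[
\chi_j(z)=1-\int\{f_\theta(s'\mid S^t,A^t)f_{\theta^*}(s'\mid S^t,A^t)\}^{1/2}ds'+o^t(\pi).
\]
The usual bound of total variation by Hellinger distance gives $g_z(x_j)^2\le2\min\{1,\chi_j(z)\}$. Let $z'$ be a draw from $\widetilde w_k$ that is independent of the block. Let $u_j$ be the mean of $\min\{1,\chi_j(z')\}$ given that step $j$ is reached.

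Given $z_k=z=(\theta,\pi)$ and that step $j$ is reached, the law of the state and proposal restricted to $F_j$ is at most $P_j^{s_0,\pi}$. Indeed, by (A0), the density of a path with no override is its density under $\pi$ multiplied by acceptance probabilities. This holds however the expert uses the path. Hence the law of $x_j$ restricted to $F_j$ has a density $p_z\le N_j$ with respect to a measure of total mass $2$ that does not depend on $z$. Put $\bar p=\int p_z\,d\widetilde w_k$. By the Cauchy--Schwarz inequality,
\[
\ell_j^2=\Bigl(\iint p_zg_z\Bigr)^2\le\Bigl(\iint p_z^2/\bar p\Bigr)\Bigl(\iint\bar p\,g_z^2\Bigr)\le(2N_j)(2u_j),
\]
where the integrals are over $z\sim\widetilde w_k$ and $\{x:\bar p(x)>0\}$. As $\ell_j\le1$, it follows that $\ell_j\le\min(1,N_j/M)+Mu_j$. Therefore
\begin{equation}\label{eq:dec}
\ell\le D(M)+M\,\E_k\sum_j\min\{1,\chi_j(z')\},
\end{equation}
where the sum is over the steps of the block.

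Put $X(z)=\min\{1,\sum_j\chi_j(z)\}$. If the running sum of discrepancies reaches $1$, the number of steps from that one to the end of the block has conditional mean $B$. The expectation in (\ref{eq:dec}) is thus at most $(1+B)\E_kX(z')\le2B\,\E_kX(z')$.

\emph{Step 3: discrepancies reduce the total weight.} Fix $z$, and write $y=y_k(z)$ and $X=X(z)$. Given the past and $A^t$, the mean of $r^t(\theta)$ is at most $1$, and that of $r^t(\theta)^{1/2}e^{-o^t(\pi)}$ is at most $e^{-\chi_j(z)}$. Optional stopping for nonnegative supermartingales gives $\E_ky^2\le1$ and $\E_k[y\exp\{\sum_j\chi_j(z)\}]\le1$. Hence
\[
\E_k(1-y)^2\le2(1-\E_ky),\qquad \E_k(yX)\le1-\E_ky.
\]
Since $y+(1-y)^2\ge3/4$ and $0\le X\le1$, we have $3X/4\le yX+(1-y)^2$. Thus $\E_kX\le4(1-\E_ky)$. Integrating over $z\sim\widetilde w_k$ and substituting in (\ref{eq:dec}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
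Put $M=L/(8B^2)\ge1$ and $D=D(M)$. Then $D\ge8B^2/L$, because $N_0\ge1$. As $R_J(\pi)\le|J|$, we may suppose that $D\le1/2$ and $\mu(\Theta_T)>0$. For a window $J$, sums over $k$ below run over the blocks contained in $J$.

\emph{Step 1: a lower bound on the normalizing constants.} The conditional mean of $\{1-r^t(\theta)\}_+$ is the total variation distance between the two transition laws. By Markov's inequality, with probability at least $1-2\alpha$, the $\mu$-average over $\Theta_T$ of $\sum_{t\le T}\{1-r^t(\theta)\}_+$ is at most $1/2$. Any product of the $r^t(\theta)^{1/2}$ over distinct times $t\le T$ is at least $1-\sum_{t\le T}\{1-r^t(\theta)\}_+$. On this event, every such product therefore has average at least $1/2$ over $\Theta_T$. In particular, as $w_k\ge w_1/T$, step (iii) can be normalized in every block completed by time $T$.

The normalizing constant in step (i) is at most $\exp(\bar V_k/L)$, because the Kullback--Leibler divergence of $\widetilde w_k$ from $w_k$ is nonnegative. For $\theta\in\Theta_T$, the Bellman equation gives $|V_\theta-V|\le B^2\alpha/T$. Start from $w_k\ge w_1/T$ in the first block contained in $J$, iterate the updates, and keep only the mass on $\Theta_T\times\{\pi\}$. The mixing steps retain a fraction at least $(1-1/T)^{T-1}\ge1/e$, and the final mass is at most $1$. Hence, for all $J$ and $\pi$,
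\begin{equation}\label{eq:norm}
\sum_k\Bigl(\log Z_k+\frac{\bar V_k}L\Bigr)\ge\frac{\sum_kV(S^{t_k};\pi)-B^2}L-O_J(\pi)-\log\frac{2eT}{\rho(\pi)\mu(\Theta_T)}.
\end{equation}

\emph{Step 2: an upper bound.} Put $Y_k=\log Z_k+(\bar V_k-G_k)/L$. Since $G_k$ lies between $0$ and the length of the block, $\E_kG_k^2\le2B^2$, and so $\E_k\exp(-G_k/L)\le\exp(-\E_kG_k/L+B^2/L^2)$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:block},
\[
(\E_ke^{Y_k/2})^2\le\exp\Bigl(\E_kZ_k-1+\frac{\bar V_k-\E_kG_k}L+\frac{B^2}{L^2}\Bigr)\le\exp(2BD/L).
\]
Apply Ville's inequality from each of the at most $T$ possible first blocks. With probability at least $1-\alpha$, every window has $\sum_k(Y_k-2BD/L)\le2\log(T/\alpha)$. Put $v^t=V(S^t;\pi)-2BD$, so that $|v^t|\le B$. Combining the last bound with (\ref{eq:norm}) gives
\begin{equation}\label{eq:blocks}
\sum_k(v^{t_k}-G_k)\le B^2+L\Bigl\{O_J(\pi)+\log\frac{2eT}{\rho(\pi)\mu(\Theta_T)}+2\log\frac T\alpha\Bigr\}.
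\end{equation}

\emph{Step 3: from blocks to all times.} Let $\xi^t$ indicate that a block starts at $t$. For $t\ge2$, the variable $(1-\gamma-\xi^t)v^t/L$ is bounded by $1$ in absolute value, with conditional mean zero and conditional second moment at most $B/L^2$. Use $e^x\le1+x+x^2$ for $|x|\le1$, Ville's inequality, and a union bound over starting times and strategies. With probability at least $1-\alpha$, for all $J$ and $\pi$,
\begin{equation}\label{eq:coins}
\sum_{t\in J}(1-\gamma-\xi^t)v^t\le B+\frac{B|J|}L+L\log\frac T{\alpha\rho(\pi)},
\end{equation}
where the first $B$ allows for $t=1$. At most one block starts in $J$ without being contained in it, and utilities are nonnegative. Therefore
\[
R_J(\pi)\le2D|J|+\sum_{t\in J}(1-\gamma-\xi^t)v^t+B+\sum_k(v^{t_k}-G_k).
\]
Substitute (\ref{eq:blocks}) and (\ref{eq:coins}), and use $B/L\le D$ and $\log(2e)+(B^2+2B)/L\le3$.
\end{proof}

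\begin{proof}[Proof of Corollary \ref{cor:rate}]
Take $N_j=K^{j+1}$ and split the series for $D(M)$ where $K^{j+1}$ passes $M$. Since $\gamma K>1$, this gives $D(M)\le CM^{-b/(1-b)}$ for $M\ge1$. Part (i) follows with $M=\epsilon^{b-1}$. Part (ii) follows from $D(M)\le BN/M$.

For (iii), the products of the factors $Z_k\exp(1-\E_kZ_k)$ form a nonnegative supermartingale. Use Ville's inequality and (\ref{eq:norm}), whose proof did not need $D\le1/2$. With probability at least $1-3\alpha$, the blocks completed by time $T$ satisfy
\[
\sum_k(1-\E_kZ_k)\le\log(1/\alpha)+BT/L+O_T(\pi)+d(\pi),
\]
and the right-hand side is $o_P(T)$. By Lemma \ref{lem:block}, the conditional mean number of overrides in block $k$ is at most $BD(M)+8B^2M(1-\E_kZ_k)$ for every $M$. These counts have conditional second moments at most $2B^2$. By Doob's inequality, their partial sums over at most $T$ blocks differ from the sums of their conditional means by $O_P(T^{1/2})$, uniformly. The unfinished block contributes $O_P(1)$. The proportion of overrides is therefore at most $BD(M)+o_P(1)$, and $D(M)\to0$ as $M\to\infty$.
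\end{proof}

\subsection*{S2. Proof of Theorem \ref{thm:lower}}

We use the problem of Section \ref{sec:tree}. All cycles have the same length and both copies of the root have the same value, so $\Delta$ can be computed within a cycle. Let $\tau$ be fertile. Relative to $\pi_\tau$, leaving the path to $\tau$ after $i$ letters costs $\gamma^{h-i+1}/2$. Settling at $\tau$ or investing elsewhere costs $\gamma/2$, and failing to harvest at $\tau^+$ costs $1$. Every other action costs zero, except a successful harvest elsewhere. Hence, in a cycle with no successful harvest, all the terms $\Delta(S^t,A^t;\pi_\tau)$ are nonnegative, and
\begin{equation}\label{eq:cycle}
\sum_{t\text{ in the cycle}}\Delta(S^t,A^t;\pi_\tau)\ge\gamma^{h+1}/2.
\end{equation}

(i) Let every site be fertile, and let the expert replace each proposed harvest by action $0$. Let $Y$ be the number of investments by time $T$, and put $\delta_h=\gamma^{h+1}/\{2(h+2)\}$. The boundary term in (\ref{eq:tele}) vanishes, and $\pi_\tau$ can be rejected only at $\tau^+$. Thus
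\begin{equation}\label{eq:facts}
O_T(\pi_0)=0,\qquad \E R_T(\pi_0)=\frac{\gamma\E Y}2,\qquad \E R_T(\pi_\tau)\ge\delta_hT,\qquad \sum_\tau O_T(\pi_\tau)\le Y.
\end{equation}
Write $\delta T$ for the maximum in the statement. Then $\E Y\le2\delta T/\gamma$, and averaging over $\tau$ gives
\[
\delta_h\le\delta\{1+2L/(\gamma K^h)\}\le(3\delta/\gamma)\max(1,L/K^h).
\]
This proves (i). It also follows from (\ref{eq:facts}) that if $\E R_T(\pi_0)=o(T)$, then each $\pi_\tau$ has $\E O_T(\pi_\tau)=o(T)$ while $\E R_T(\pi_\tau)\ge\delta_hT$.

(ii) Let $h$ be the smallest integer with $(\gamma/K)^h\le\epsilon$, so that $\delta_h\ge\epsilon^b/\{C\log(1/\epsilon)\}$. If $\E R_T(\pi_0)\ge\delta_hT$, take $\pi=\pi_0$. Otherwise $\E Y\le\gamma^hT$, so some $\tau$ has $\E O_T(\pi_\tau)\le\epsilon T$; take $\pi=\pi_\tau$.

(iii) Let $h$ be the largest integer with $(K/\gamma)^h\le T$, and let one uniformly chosen site $\tau$ be fertile. Then $\pi_\tau$ is optimal, so $\Delta(\cdot,\cdot\,;\pi_\tau)\ge0$. Run the procedure for $T$ steps with no fertile site, and list the sites of its first $n=\lfloor K^h/2\rfloor$ investments, or of all of them if there are fewer. With probability at least $1/2$, $\tau$ is not listed. The actual run, with the same randomness, then either makes $n$ investments at other sites or has no successful harvest by time $T$. By (\ref{eq:tele}) and (\ref{eq:cycle}), the expected regret averaged over $\tau$ is at least
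\[
\tfrac14\min\bigl\{\gamma n,\ \gamma^{h+1}\lfloor T/(h+2)\rfloor\bigr\}-B.
\]
Since $K^h\ge T^{1-b}/C$ and $\gamma^h\ge T^{-b}$, the result follows. \qed

\subsection*{S3. Proof of Theorem \ref{thm:ordinary}}

Both parts rest on one way of randomizing actions, which we call the $n$-counter rule. Suppose that at each step a default action is designated as a function of the past, and call any other action a departure. Put $c=n\log K$, and start a counter at $n$. When the counter is $z\ge1$, the rule takes the default with probability $e^{-c/z}$. Otherwise it chooses uniformly among the $K-1$ departures and lowers the counter by one. When the counter is zero, it chooses uniformly among all actions. For a given path, let $W_i^{(n)}$ be the product of the probabilities that the rule assigns to the actions up to and including step $i$.

\begin{lemma}\label{lem:counter}
If the $n$th departure on a path is its $k$th action, then the sum of $\log(1/W_i^{(n)})$ over its first $n$ departures is $ck-\kappa c^2/2+O(n)$, where the implied constant depends only on $K$.
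\end{lemma}

\begin{proof}
An action taken when the counter is $z$ enters exactly $z$ of the products. A default therefore contributes $z(c/z)=c$. A departure contributes
\[
z\log\frac{K-1}{1-e^{-c/z}}=c-n\phi(z/n),\qquad \phi(y)=y\log\frac{K^{1/y}-1}{K-1}.
\]
There is one departure at each of $z=1,\ldots,n$, and $\phi$ has a bounded derivative on $(0,1]$. The total is thus $ck-n^2\int_0^1\phi+O(n)$. Substituting $u=(\log K)/y$ and integrating by parts gives
\[
\int_0^1\phi(y)\,dy=(\log K)^2\int_{\log K}^\infty u^{-3}\log\frac{e^u-1}{K-1}\,du=\frac{\kappa(\log K)^2}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ordinary}(i)]
Fix an integer $h\ge1$ and put $\zeta=(\gamma/K)^h$. Write $\Delta(s,a)=\Delta(s,a;\pi_{\theta^*})\in[0,B]$. By (A3), the conditional law of $\theta^*$ given $H^t$, $\widetilde A^t$ and $A^t$ is $\mu^t$.

\emph{Step 1: a proposal is costly only if following its draw would move the posterior.} Condition on $H^t$, and put $s_0=S^t$ and $\nu=\nu_0=\mu^t$. For a path $(a_0,s_1,\ldots,a_j,s_{j+1})$, let $\nu_{j+1}$ be the posterior at its end, and define
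\begin{gather*}
\Lambda_j=\int\prod_{i\le j}f_\theta(s_{i+1}\mid s_i,a_i)\,\nu(d\theta),\qquad \Gamma_{j+1}=\|\nu_{j+1}-\nu\|,\\
E_j=\{\theta:\pi_\theta(s_i)=a_i\text{ for all }i\le j\},\qquad m_j=\nu(E_j),\qquad m_{-1}=1.
\end{gather*}
Draw $\theta$ and $\theta'$ independently from $\nu$, and follow $\pi_{\theta'}$ under $f_\theta$. Call the resulting law $P^c$. Under it, the path has density $\Lambda_jm_j$. If instead $\theta'=\theta$, the density is $\Lambda_j\nu_{j+1}(E_j)$, which is at least $\Lambda_j(m_j-\Gamma_{j+1})_+$. Integrate $1-U(s_{j+1},a_j,s_j)$ against both densities and sum with weights $\gamma^j$. This gives the second inequality in
\[
\E\{\Delta(S^t,\widetilde A^t)\mid H^t\}\le\E^c\{V_\theta(s_0;\pi_\theta)-V_\theta(s_0;\pi_{\theta'})\}\le\sum_{j\ge0}\gamma^j\E^c\min(1,\Gamma_{j+1}/m_j).
\]
The first holds because acting optimally after the first action is at least as good as continuing with $\pi_{\theta'}$.

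Under $P^c$, action $a_i$ has conditional probability $m_i/m_{i-1}$ given the earlier path. Hence, if $W_i$ is a product of action probabilities under any rule that depends only on the past, then $W_i/m_i$ is a nonnegative supermartingale with mean at most $1$. The uniform rule gives $\E^c(1/m_j)\le K^{j+1}$. With $\sigma=\min\{j:\Gamma_{j+1}>\zeta\}$, we obtain
\begin{equation}\label{eq:sigma}
\E\{\Delta(S^t,\widetilde A^t)\mid H^t\}\le B\Bigl\{2\gamma^h+\sum_{j<h}\gamma^jP^c(\sigma=j)\Bigr\}.
\end{equation}

\emph{Step 2: typical paths are not too hard to follow.} Let $p_i(a)=\nu\{\theta:\pi_\theta(s_i)=a\}$, and designate the smallest maximizer of $p_i$ as the default. Then $p_i(a_i)\ge1/K$ at a default, and $p_i(a_i)\ge m_i$ at every step. For $j<h$, let $\mathcal G_j$ be the event that $\sigma=j$, that $m_j\ge2\zeta$, and that
\[
m_i\ge K^{j+1-h}W_i^{(n)}\qquad(0\le i\le j;\ 1\le n\le h).
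\]
The inequalities of Markov and Ville give $P^c(\sigma=j)\le P^c(\mathcal G_j)+2\gamma^h+hK^{j+1-h}$. Since $1/K<\gamma$, (\ref{eq:sigma}) implies
\begin{equation}\label{eq:good}
\E\{\Delta(S^t,\widetilde A^t)\mid H^t\}\le Ch^2\gamma^h+B\sum_{j<h}P^c(\mathcal G_j).
\end{equation}
Consider a path in $\mathcal G_j$ with $n\ge1$ departures among $a_0,\ldots,a_j$, and put $c=n\log K$. By Lemma \ref{lem:counter},
\begin{equation}\label{eq:product}
\sum_{i\le j}\log\frac1{p_i(a_i)}\le c(h-j-1)+c(j+1)-\frac{\kappa c^2}2+Ch\le\frac{h^2}{2\kappa}+Ch.
\end{equation}
The final bound also holds when there are no departures.

\emph{Step 3: comparison with the actual process.} Let $P^0$ be the law of ordinary Thompson sampling continued from $H^t$ with no expert. Its path density is $\Lambda_j\prod_{i\le j}\nu_i\{\theta:\pi_\theta(s_i)=a_i\}$. On $\mathcal G_j$, the $i$th factor of this product is at least $p_i(a_i)-\zeta\ge\max\{\zeta,p_i(a_i)/2\}$. Since $m_j\le1$, (\ref{eq:product}) gives
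\begin{equation}\label{eq:change}
P^c(\mathcal G_j)\le\exp\{h^2/(2\kappa)+Ch\}\,P^0(\mathcal G_j).
\end{equation}

Call an override at time $u$ material if $\mu^u\{\theta:\pi_\theta(S^u)=\widetilde A^u\}\ge\zeta$. By (A3), the expected number of material overrides by time $T$ is at most $\E O_T(\pi_{\theta^*})/\zeta$. Couple the actual process with $P^0$ so that they agree until the first override. If the path under $P^0$ lies in $\mathcal G_j$, then the actual process either follows it or is first overridden at a proposal of probability at least $\zeta$. Therefore
\[
P^0(\mathcal G_j)\le\pr(\|\mu^{t+j+1}-\mu^t\|>\zeta\mid H^t)+\pr(\text{a material override occurs in }[t,t+j]\mid H^t).
\]
By Pinsker's inequality, $2\E\|\mu^{t+j+1}-\mu^t\|^2$ is at most the conditional mutual information between $\theta^*$ and $H^{t+j+1}$ given $H^t$. By the chain rule, for each $j<h$ these quantities sum to at most $hI_T$ over $t\le T-h+1$. Hence
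\begin{equation}\label{eq:budget}
\sum_{t\le T-h+1}\ \sum_{j<h}\E P^0(\mathcal G_j)\le h^2\zeta^{-2}\{I_T+\E O_T(\pi_{\theta^*})\}.
\end{equation}

An override raises $\Delta$ by at most $B$, and at each time the probability of an override that is not material is at most $K\zeta$. The last $h-1$ times and the boundary term in (\ref{eq:tele}) contribute at most $Bh$. Combining these facts with (\ref{eq:good}), (\ref{eq:change}) and (\ref{eq:budget}) gives
\[
\E R_T(\pi_{\theta^*})/T\le Ch^2\gamma^h+\epsilon\exp\{h^2/(2\kappa)+Ch\}.
\]
Choose the largest $h\ge1$ for which the second term is at most $\gamma^h$. Then $h=\{2\kappa\log(1/\epsilon)\}^{1/2}+O(1)$, and the result follows. If there is no such $h$, then $\epsilon\ge1/C$ and the result follows from $R_T\le T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ordinary}(ii)]
Run the $n$-counter rule with default action $0$ until its $n$th departure, and let $W$ be the law of the word that it writes. The length of this word is a sum of independent geometric variables with success probabilities $1-e^{-c/z}\ge1-1/K$, for $z=1,\ldots,n$. Its mean is
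\[
\sum_{z=1}^n\frac1{1-e^{-c/z}}=n\int_0^1\frac{dy}{1-K^{-1/y}}+O(1)=\kappa c+O(1),
\]
and its variance lies between $n/C$ and $Cn$. Let $h$ be the integer part of the mean. By Lyapunov's central limit theorem, for large $n$ there are lengths on both sides of $h$ that each have probability at least $1/(Cn^{1/2})$. The distribution of the length is a convolution of log-concave sequences, so it is unimodal. Hence the length equals $h$ with probability at least $1/(Cn^{1/2})$.

Use the problem of Section \ref{sec:tree} with this $h$. Call a site $\tau\in\mathcal A^h$ marked if $W(\tau)>0$. Give prior probability $W(\tau)$ to the parameter under which $\tau$ alone is fertile, and the remaining probability to the parameter under which no site is fertile. The corresponding optimal strategies are $\pi_\tau$ and $\pi_0$.

Consider first an expert who replaces every proposed investment by action $0$. The trajectory is then independent of $\theta^*$, and the posterior always equals the prior. After a prefix $x$, a letter $a\ne0$ is proposed with probability equal to the prior mass of the marked sites that begin with $xa$. This is at most the probability that the counter rule begins with $xa$. Bound the probabilities of the zeros by $1$. Lemma \ref{lem:counter} then shows that a cycle reaches a given marked site with probability at most
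\[
\exp\{-ch+\kappa c^2/2+O(n)\}=\exp\{-h^2/(2\kappa)+O(h)\}.
\]
There are at most $K^h$ marked sites, and investments are proposed only there. A cycle therefore contains a proposed investment with probability at most $\exp\{-h^2/(2\kappa)+Ch\}$. Take the smallest $n$ for which this bound is at most $\epsilon/2$. As $h=\kappa n\log K+O(1)$, we get $h=\{2\kappa\log(1/\epsilon)\}^{1/2}+O(1)$. In particular, $|\Theta|\le K^h+1\le1/\epsilon$ for small $\epsilon$.

By Markov's inequality, with probability at least $1/2$ no more than $\epsilon T$ investments are proposed by time $T$, and this event is independent of $\theta^*$. Now let the actual expert override only the first $\lfloor\epsilon T\rfloor$ proposed investments. On this event the two experts act identically up to time $T$, and nothing is harvested. Since $\Delta\ge0$, (\ref{eq:tele}) and (\ref{eq:cycle}) give
\[
\E R_T(\pi_{\theta^*})\ge\frac{\gamma^{h+1}}{Cn^{1/2}}\Bigl\lfloor\frac T{h+2}\Bigr\rfloor-B\ge\frac{T\,\Psi(\epsilon)}{C\log(1/\epsilon)}
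\]
for small $\epsilon$ and all $T\ge1/(2\epsilon)$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adelman, D., Keceli, C. \& Olivares Nadal, A. V. (2024). Thompson sampling for infinite-horizon discounted decision processes. arXiv:2405.08253.

Agarwal, A. \& Zhang, T. (2022). Model-based RL with optimistic posterior sampling: structural conditions and sample complexity. \emph{Adv. Neural Inf. Process. Syst.} 35.

Banjevi\'c, D. \& Kim, M. J. (2019). Thompson sampling for stochastic control: the continuous parameter case. \emph{IEEE Trans. Automat. Control} 64.

Blum, A. \& Mansour, Y. (2007). From external to internal regret. \emph{J. Mach. Learn. Res.} 8.

Boutilier, C. et al. (2018). Planning and learning with stochastic action sets. \emph{Proc. Int. Joint Conf. Artif. Intell.}

Goo, T. \& Hong, K. (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

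Guez, A., Silver, D. \& Dayan, P. (2014). Better optimism by Bayes: adaptive planning with rich models. arXiv:1402.1958.

He, J., Zhou, D. \& Gu, Q. (2021). Nearly minimax optimal reinforcement learning for discounted MDPs. \emph{Adv. Neural Inf. Process. Syst.} 34.

Herbster, M. \& Warmuth, M. K. (1998). Tracking the best expert. \emph{Mach. Learn.} 32.

Hu, T., Laber, E. B., Li, Z., Meyer, N. J. \& Pacifici, K. (2019). Note on Thompson sampling for large decision problems. arXiv preprint.

Kim, M. J. (2017). Thompson sampling for stochastic control: the finite parameter case. \emph{IEEE Trans. Automat. Control} 62.

Kleinberg, R., Niculescu-Mizil, A. \& Sharma, Y. (2010). Regret bounds for sleeping experts and bandits. \emph{Mach. Learn.} 80.

Leike, J., Lattimore, T., Orseau, L. \& Hutter, M. (2016). Thompson sampling is asymptotically optimal in general environments. arXiv:1602.07905.

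Littlestone, N. \& Warmuth, M. K. (1994). The weighted majority algorithm. \emph{Inform. Comput.} 108.

Liu, S. \& Su, H. (2020). Regret bounds for discounted MDPs. arXiv:2002.05138.

Lykouris, T., Simchowitz, M., Slivkins, A. \& Sun, W. (2021). Corruption-robust exploration in episodic reinforcement learning. \emph{Proc. Conf. Learn. Theory}.

Ortega, P. A. \& Braun, D. A. (2010). A minimum relative entropy principle for learning and acting. \emph{J. Artif. Intell. Res.} 38.

Osband, I., Russo, D. \& Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. \emph{Adv. Neural Inf. Process. Syst.} 26.

Reboul, S., Croissant, L. \& Halconruy, H. (2026). Confessions of a masked MDP. arXiv:2610.28360.

Russo, D. \& Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. \emph{J. Mach. Learn. Res.} 17.

Russo, D., Van Roy, B., Kazerouni, A., Osband, I. \& Wen, Z. (2018). A tutorial on Thompson sampling. \emph{Found. Trends Mach. Learn.} 11.

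Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika} 25.

Tian, Y., Wang, Y., Yu, T. \& Sra, S. (2021). Online learning in unknown Markov games. \emph{Proc. Int. Conf. Mach. Learn.}

Walker, S. \& Hjort, N. L. (2001). On Bayesian consistency. \emph{J. R. Statist. Soc.} B 63.

Wei, C.-Y., Dann, C. \& Zimmert, J. (2022). A model selection approach for corruption robust reinforcement learning. \emph{Proc. Int. Conf. Algorithmic Learn. Theory}.

Xie, T., Foster, D. J., Bai, Y., Jiang, N. \& Kakade, S. M. (2023). The role of coverage in online reinforcement learning. \emph{Proc. Int. Conf. Learn. Represent.}

Xu, W., Dong, S. \& Van Roy, B. (2024). Posterior sampling for continuing environments. \emph{Reinforcement Learning Conference}; arXiv:2211.15931.

Yang, Y. \& Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.

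Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM J. Math. Data Sci.} 4.

\endgroup
\end{document}
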